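\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,bbm,tabularx,hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The number of simulations needed for likelihood-free inference\\ in log-concave models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rules for choosing simulation parameters in likelihood-free inference are usually derived in the limit of infinitely many simulations, and they involve the likelihood that is to be learned.
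We determine the attainable error at finite budgets and in any dimension $D$, up to polynomial factors, for log-concave models.
These have a log-concave prior, an acceptance probability that is log-concave in the parameters at every tolerance, and a discrepancy with no atoms above the target tolerance.
If $L$ is the acceptance probability, the error at budget $N$ is governed by the posterior mean of $\min\{1,(NL)^{-1/2}\}$.
A sequential algorithm that starts from the prior and is given a lower bound $Z_0$ on the evidence attains this root mean squared error for every bounded function, after its budget is multiplied by a polynomial in $D$ and $\log(N/Z_0)$.
Unless the likelihood is nearly flat on the upper half of the posterior, no black-box algorithm improves on this error by more than a logarithmic factor, in a local minimax sense.
For uniform priors, the budget for fixed accuracy is then $\exp(H+O(\sqrt D))$ up to the same polynomial, where $H$ is the posterior mean of $-\log L$.
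For product models we find the exact exponential rate of the optimal error, and show that the asymptotically optimal importance distribution can need exponentially more simulations than necessary.
\end{abstract}

\section{Introduction}

When a model can be simulated but its likelihood cannot be evaluated, the price of Bayesian inference is the number of simulations.
Sequential algorithms~\cite{DelMoral2012,Papamakarios2019,Sisson2007} try to lower that price by steering simulations toward useful parameters.
To judge them, we need to know how low it can go.

Forrow and Baker~\cite{Forrow2021} made this question precise by scoring algorithms with the mean squared error (MSE) of posterior expectations.
They derived the simulation distribution that minimizes the asymptotic MSE of the usual weighted average, and found that it is neither the prior nor the posterior.
They left open the behavior at finite budgets, a rigorous treatment of continuous parameters, and the problem of sampling from an optimized distribution that depends on the unknown likelihood.
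These issues become dominant as the number of parameters grows.
The posterior is then hard to find, and the asymptotic regime may begin long after the error is small enough for any purpose.

This paper treats all three issues for log-concave models, a standard setting for the complexity theory of likelihood-based sampling.
We show that one explicit functional of the posterior describes the optimal error, model by model and at every budget, up to polynomial factors and a nondegeneracy condition.
Section~\ref{s:upper} gives an algorithm that attains it without a starting point or a pilot approximation.
Section~\ref{s:lower} gives a lower bound for all algorithms, including those that fit a surrogate to the complete simulated datasets.
In Section~\ref{s:high} we deduce a threshold for the budget and an exact error exponent, and compare them with the asymptotic recommendation.
Proofs are in the supplement.

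\subsection{Likelihood-free inference}
\label{s:setting}

The parameter $\theta$ has a known prior $\Pi$ on a convex set $\Theta\subseteq\mathbb{R}^D$.
A simulation at $\theta$ returns an independent dataset $x\sim P_\theta$, and a real-valued discrepancy $\Delta(x)$ compares it with the observed data.
As in~\cite{Forrow2021}, we condition on an event of positive probability, here $\Delta\le\epsilon$, and do not study the choice of $\Delta$ or $\epsilon$.
Write
\begin{equation}
L_t(\theta)=P_\theta(\Delta\le t),\qquad L=L_\epsilon,\qquad Z=\int L\dd\Pi>0 .
\end{equation}
The posterior is $L\dd\Pi/Z$.
An algorithm may choose each simulation parameter in $\Theta$ using everything it has seen.
The simulator is a black box: its random inputs cannot be set or reused.
Only simulations are counted as cost.

We call the model \textit{log-concave} if
\begin{enumerate}
\item $\Pi$ has a log-concave density;
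\item $L_t$ is log-concave on $\Theta$ for every $t\ge\epsilon$;
\item when $\theta\sim\Pi$, the distribution of $\Delta$ has no atoms in $(\epsilon,\infty)$.
\end{enumerate}
No smoothness or bound on a condition number is assumed.
Given the first condition, the other two hold whenever the discrepancy is a jointly convex function of $\theta$ and of random inputs that have a log-concave density.
The second follows from Pr\'ekopa's theorem~\cite{Prekopa1973}, and the third holds because level sets of a convex function above its minimum have volume zero.
Examples are linear models with log-concave noise and any norm as discrepancy, and probit models with correlated latent variables, where $\Delta$ is the distance from the simulated latent vector to the polyhedron consistent with the data.

Some assumption on shape is needed to get below the $1/Z$ simulations that rejection sampling spends on one acceptance.
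Alter any simulator so that, with probability $Z$, it returns a fixed accepted dataset.
The change is unlikely to be seen in far fewer than $1/Z$ simulations, yet the new posterior is a mixture giving weight at least $1/2$ to the prior.

\begin{table}
\begin{center}
\begin{tabularx}{\linewidth}{l X}
Symbol & Meaning\\
\hline
$D$, $N$ & Dimension of $\theta$; number of simulations\\
$L$, $Z$ & Acceptance probability at $\theta$; its prior mean, the evidence\\
$\E_*$, $\PP_*$, $\bar f$ & Posterior expectation and probability; $\bar f=\E_*[f(\theta)]$\\
$H$, $\sigma^2$ & Posterior mean and variance of $-\log L$\\
$\lambda_*$, $f_*$ & A posterior median of $L$; the indicator $\mathbbm{1}(L>\lambda_*)$\\
$c$, $C$ & Positive absolute constants, which may change between lines
\end{tabularx}
\end{center}
\caption{Notation.}
\end{table}

\subsection{Scoring algorithms at a finite budget}
\label{s:score}

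\subsubsection{The capped error}

For $f:\Theta\to[0,1]$, the MSE score of an estimate $\hat f$ is $\Sc_f=\E[(\hat f-\bar f)^2]$.
With independently sampled parameters, the asymptotically optimal importance distribution is proportional to $|f-\bar f|\sqrt L\dd\Pi$, and it gives~\cite{Forrow2021}
\begin{equation}
\sqrt{\Sc_f}\approx \E_*\!\left[\frac{|f-\bar f|}{\sqrt{NL}}\right].
\label{e:asymptotic}
\end{equation}
For small $L$, the factor $(NL)^{-1/2}$ is the relative error in the likelihood at $\theta$ if the whole budget were spent there.
A relative error above one can always be avoided by estimating the likelihood as zero.
This suggests the \textit{capped error}
\begin{equation}
\Err(N)=\E_*\!\left[\min\left\{1,\frac1{\sqrt{NL}}\right\}\right]
=\frac1Z\int\min\{L,\sqrt{L/N}\}\dd\Pi .
\label{e:capped}
\end{equation}
It is nonincreasing in $N$, while $\sqrt N\,\Err(N)$ is nondecreasing.

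No lower bound can hold at a single model, since an algorithm could guess the answer.
We therefore define a \textit{neighbor} of a model to be a log-concave model with the same prior, discrepancy and tolerance, whose likelihood and evidence satisfy $L'\le L$ and $Z'\ge Z/6$.
By Eq.~\ref{e:capped}, a neighbor has capped error at most $6\Err(N)$ for every $N$.
The optimal score $\Sc_f^*(N)$ is the infimum, over algorithms using at most $N$ simulations, of the supremum of $\Sc_f$ over the model and its neighbors.
The algorithm in this definition may be tailored to the model.

\subsubsection{Earlier work}

Barber et al.~\cite{Barber2015} analyze the MSE of rejection sampling.
Fearnhead and Prangle~\cite{Fearnhead2012} derive the proposal $\sqrt L\dd\Pi$ from the effective sample size, and Li and Fearnhead~\cite{Li2018} study proposals as the data become informative.
Recent work gives minimax statistical rates for the posterior of approximate Bayesian computation (ABC)~\cite{Nguyen2026} and dimension-dependent error bounds for importance sampling~\cite{Gonzalez2026}.
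The simulation costs in these papers belong to particular algorithms.

The closest result to our threshold is due to Chatterjee and Diaconis~\cite{Chatterjee2018}.
They show that importance sampling needs about $\exp(KL(\text{target}\,|\,\text{proposal}))$ samples when the log weights concentrate.
Applied to the pair $(\theta,x)$, with $\theta$ proposed from the true posterior, this gives the value $e^H$.
Their theorem concerns importance sampling from a given proposal.
It neither finds that proposal nor constrains other algorithms.
We know of no earlier matching upper and lower bounds on the simulation cost of log-concave likelihood-free inference in growing dimension.

\section{Attaining the capped error}
\label{s:upper}

\begin{theorem}
\label{t:upper}
There are an absolute constant $C$ and an algorithm with the following property.
Given the prior and numbers $n\ge1$ and $\Gamma\ge2$, it runs at most $n\Gamma^C$ simulations and returns a weighted sample of parameters.
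If the model is log-concave and $\Gamma\ge D+\log(n/Z)$, then for every measurable $f:\Theta\to[0,1]$ the weighted average satisfies
\begin{equation}
\sqrt{\Sc_f}\le C\,\Err(n).
\end{equation}
\end{theorem}

Algorithm~\ref{alg:levels} divides the budget equally among the likelihood levels $\lambda_j=2^{-j}$.
At level $j$, a parameter is tested with a \textit{batch} of $k/\lambda_j$ simulations, where $k=\Gamma^4$.
The batch passes at tolerance $t$ if at least $k$ of its discrepancies are at most $t$.
Passing is a noisy test of membership in the convex set $\{L_t\ge\lambda_j\}$.
We follow these sets from $t=\infty$ down to $t=\epsilon$, losing a constant fraction of prior mass at each step.
The number of steps is thus logarithmic in the final mass.

\begin{algorithm}
\caption{Sequential ABC by likelihood level (full specification in Section~\ref{app:upper})}
\label{alg:levels}
\begin{algorithmic}
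\State $J\gets\lceil\log_2 n\rceil$
\For{$j=0:J$}
  \State Use capped pilot runs to choose tolerances and perturbation covariances for level $j$
\EndFor
\State Use the pilots to find the first level $j_0$ that is needed
\For{$j=j_0:J$, repeating $2^{J-j}$ times}
  \State $W\gets$ estimate of the prior probability that a level $j$ batch passes at tolerance $\epsilon$
  \State Draw $\theta$ and a level $j$ batch from the prior, conditioned on passing at tolerance $\epsilon$
  \State $Y\gets\mathbbm{1}(j=j_0\text{, or the first half of the batch has fewer than $k$ acceptances})$
  \State $\hat L\gets$ acceptance rate in a fresh batch at $\theta$
  \State Store $\theta$ with weight $2^{j-J}WY\hat L$
\EndFor
\State \Return the stored parameters, with weights normalized to sum to one
\end{algorithmic}
\end{algorithm}

The main difficulty is that $\Err(n)$ can be exponentially small in $D$.
We cannot afford to estimate each likelihood precisely and hand it to a standard sampler, or to use a sampler whose cost is polynomial in its inverse accuracy.
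Two properties of the batch test avoid this.
First, its passing probability is exactly log-concave in $\theta$, so the noise can be made part of the target distribution and causes no bias.
Second, once $k$ is large, that probability falls off faster than the prior mass of the level sets grows.
The sampler therefore stays where batches pass often.

Several components are borrowed.
Decreasing tolerances and replicated simulations come from sequential Monte Carlo for ABC~\cite{Chiachio2014,DelMoral2012}, and kernels requiring several acceptances from Lee~\cite{Lee2012}.
The decomposition by likelihood level follows nested sampling~\cite{Skilling2006}, with a telescoping sum as in multilevel Monte Carlo~\cite{Giles2015}.
Re-estimating covariances along a path is standard in log-concave integration~\cite{Lovasz2006}.
Our Markov chain is a proximal sampler~\cite{Chen2022,Lee2021}, and the bound on its rejection step adapts an idea of Kook, Vempala and Zhang for exact membership oracles~\cite{Kook2024}.

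\section{A lower bound for all algorithms}
\label{s:lower}

One might hope to do much better.
Log-concavity allows some extrapolation from parameters where acceptances are frequent, and rejected datasets carry information too.
The next theorem shows that neither helps.
It involves the quantity
\begin{equation}
\rho=\E_*\!\left[\left(1-\sqrt{\lambda_*/L}\right)_+\right],
\end{equation}
which is small only if $L$ is nearly constant on most of the upper half of the posterior.
Some such factor is needed: if $D=1$ and $L$ is the indicator of an interval, bisection finds the posterior exponentially fast.

\begin{theorem}
\label{t:lower}
Fix a log-concave model and $N\ge1$, and let $N'=20N\log(2N)$.
\begin{enumerate}
\item[(a)] For the indicator $f_*$ of the high-likelihood half of the posterior,
\begin{equation}
\sqrt{\Sc^*_{f_*}(N)}\ge\frac{\rho}{25}\,\Err(N').
\end{equation}
Moreover, $\rho\ge1/20$ whenever $\sigma\ge9$.
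\item[(b)] For every affine $f:\Theta\to[0,1]$, with $a^2=\min\{\lambda_*,1/N'\}$,
\begin{equation}
\sqrt{\Sc^*_{f}(N)}\ge\frac1{120}\inf_{v\in\mathbb{R}}
\E_*\!\left[(f-v)^2\frac{a}{\sqrt L}\,\mathbbm{1}(a^2\le L\le e^{-4})\right].
\end{equation}
\end{enumerate}
\end{theorem}

Since $\Err(N')\ge\Err(N)/\sqrt{20\log(2N)}$, part (a) matches Theorem~\ref{t:upper} up to $\rho$ and a power of $\Gamma$.
A single algorithm thus competes with algorithms designed for each model separately.
Part (b) will show that posterior means can be just as hard.

For the proof of (a), we reweight each simulated dataset according to the quantile of its discrepancy, so that at every tolerance
\begin{equation}
L_t'=L_t\exp\left(-a\,(L_t^{-1/2}-1)\right).
\end{equation}
This preserves log-concavity.
A complete dataset carries information of order at most $a^2\log(2/a)$ about the change, wherever it is simulated.
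Meanwhile the posterior is tilted by $\exp(-a/\sqrt L)$, and $1-\exp(-a/\sqrt L)$ is comparable to the capped relative error in Eq.~\ref{e:capped} at budget $a^{-2}$.
Section~\ref{app:lower} gives the details.

\section{High-dimensional parameters}
\label{s:high}

The capped error is of order one until $N$ reaches the reciprocal of a typical posterior likelihood.
This gives a threshold.

\begin{corollary}
\label{c:threshold}
Consider a log-concave model.
For $0<\delta<1$, the algorithm of Theorem~\ref{t:upper} with $n=\delta^{-2}\exp(H+\sigma/\sqrt\delta)$, and $\Gamma$ as required there, has $\sqrt{\Sc_f}\le C\delta$ for every $f:\Theta\to[0,1]$.
Conversely, $\sqrt{\Sc^*_{f_*}(N)}\ge\rho/50$ whenever $20N\log(2N)\le\exp(H-\sigma)$.
If the prior is uniform, then $\sigma\le\sqrt D$.
\end{corollary}

For comparison, the cost of one acceptance under rejection sampling is
\begin{equation}
\frac1Z=\exp\big(H+KL(\text{posterior}\,|\,\text{prior})\big).
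\label{e:split}
\end{equation}
Up to the factors in the corollary, an adaptive choice of parameters removes the second term in the exponent, and nothing removes the first.

Above the threshold we can compute the rate at which the error falls.
By a \textit{product family} we mean a sequence of log-concave models with prior $\Pi_1^{\otimes D}$ and likelihood $L=\prod_{i=1}^D\ell(\theta_i)$.
Here $\Pi_1$ is supported on a bounded interval, $\Theta$ is the corresponding cube, and $\ell\le1$ is bounded away from zero and not almost surely constant.
An example is $x_i=\theta_i+\xi_i$ with independent standard Gaussian noise, $\Delta=\max_i|x_i|$ and $\epsilon>0$.
Neighbors need not have product form.
Define
\begin{equation}
z_\beta=\int\ell^\beta\dd\Pi_1,\qquad R_\beta=-\frac{\mathrm d}{\mathrm d\beta}\log z_\beta ,
\end{equation}
so that $H=DR_1$.

\begin{corollary}
\label{c:exponent}
In a product family, let $N=\lceil e^{RD}\rceil$ with $R>0$.
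If $f$ is either $f_*$ or the first coordinate rescaled to $[0,1]$, then
\begin{equation}
\lim_{D\to\infty}-\frac1D\log\sqrt{\Sc_f^*(N)}
=F(R)\equiv\max_{1/2\le\beta\le1}\left\{(1-\beta)R-\log\frac{z_\beta}{z_1}\right\}.
\label{e:exponent}
\end{equation}
The algorithm of Theorem~\ref{t:upper} attains this exponent.
\end{corollary}

Eq.~\ref{e:exponent} has three regimes, like Gallager's exponent in channel coding~\cite{Gallager1965}.
For $R\le R_1$ the exponent is zero.
For $R_1<R<R_{1/2}$, the maximizing $\beta$ solves $R_\beta=R$ and moves from $1$ to $1/2$.
The error is then set by the posterior mass of parameters whose likelihood is below $1/N$.
Only for $R\ge R_{1/2}$ does the $N^{-1/2}$ law of Eq.~\ref{e:asymptotic} give the right exponent.

\subsection{The asymptotically optimal proposal can be exponentially wasteful}
\label{s:wasteful}

In a product family with $D$ large, $\bar f_*=1/2$.
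Indeed, under the posterior the only possible atom of $L$ is at its maximum, and its mass tends to zero.
The importance distribution that is asymptotically optimal for $f_*$ is therefore proportional to $\sqrt L\dd\Pi$.
Suppose we could sample from it exactly.
The expected number of accepted parameters with $f_*=0$ would be
\begin{equation}
N\,\frac{\int_{L\le\lambda_*}L^{3/2}\dd\Pi}{\int\sqrt L\dd\Pi}
\le N\sqrt{\lambda_*}\left(\frac{z_1}{z_{1/2}}\right)^D .
\end{equation}
By the law of large numbers, $\lambda_*=e^{-D(R_1+o(1))}$.
The expected number thus tends to zero if
\begin{equation}
R<R_{\mathrm{IS}}\equiv\frac{R_1}2+\log\frac{z_{1/2}}{z_1}.
\end{equation}
With probability tending to one, the estimate of $\bar f_*=1/2$ is then either $1$ or undefined.
Jensen's inequality gives $z_{1/2}/z_1=\E_*[\ell(\theta_1)^{-1/2}]>e^{R_1/2}$, so $R_{\mathrm{IS}}>R_1$.
For $R_1<R<R_{\mathrm{IS}}$, the asymptotically optimal proposal fails on its own target function, while Algorithm~\ref{alg:levels} has exponentially small error.
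Table~\ref{tab:gaussian} gives an example.

\begin{table}
\begin{center}
\begin{tabularx}{\linewidth}{X l l}
Event & Exponent & Budget\\
\hline
Optimal error starts to decay exponentially & $R_1$ & $1.65^D$\\
Earliest possible success of the proposal $\sqrt L\dd\Pi$ for $f_*$ & $R_{\mathrm{IS}}$ & $1.82^D$\\
Optimal error starts to follow Eq.~\ref{e:asymptotic} & $R_{1/2}$ & $2.72^D$\\
Rejection sampling expects its first acceptance & $-\log z_1$ & $9.97^D$
\end{tabularx}
\end{center}
\caption{Budgets to exponential order, with rounded bases, for $L=e^{-\|\theta\|^2/2}$ and a uniform prior on $[-10,15]^D$.
This extends to $D$ dimensions the models in the model selection example of~\cite{Forrow2021}.
One simulator with this likelihood has $\Delta=\|\theta\|^2/(2\eta)$ and $\epsilon=1$, with $\eta$ standard exponential.}
\label{tab:gaussian}
\end{table}

\section{Discussion}

Forrow and Baker argued that a low acceptance rate says more about the problem than about the algorithm.
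For log-concave models, our results identify which acceptance rate measures the problem.
It is $e^{-H}$, the geometric mean of the likelihood under the posterior, up to the fluctuations of $\log L$.
The rest of the cost of rejection sampling in Eq.~\ref{e:split} comes from searching the prior, and a sequential algorithm reduces that search to a polynomial factor.

Several questions remain.
Our polynomial is large, $\Gamma^{37}$ once $\Gamma$ exceeds an absolute constant, and Algorithm~\ref{alg:levels} is not practical with the settings used in the proof.
The true polynomial dependence is open.
We have also not treated multimodal likelihoods, where finding a narrow mode can dominate the cost, or the sharing of simulations among many observed datasets.

Finally, the lower bound applies to algorithms that must be reliable throughout the log-concave class.
It does not prevent a parametric surrogate from succeeding quickly when its assumptions are correct, and it does not cover methods that control the simulator's random inputs~\cite{Prangle2018}.
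It does show that, when $\rho$ is not small, any guarantee at budgets far below $e^{H-\sigma}$ must rest on additional assumptions or additional access.

\clearpage
\begin{center}\Large Supplementary material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Facts about log-concave distributions}

We use the following published results.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave.
A probability measure $\nu$ with a log-concave density satisfies $\nu(\alpha A+(1-\alpha)B)\ge\nu(A)^\alpha\nu(B)^{1-\alpha}$ for convex $A,B$ and $0<\alpha<1$~\cite{Prekopa1973}.
\item[(F2)] If $X\in\mathbb{R}$ has a log-concave density and standard deviation $s$, then the density is at most $1/s$, $\PP(X\ge\E X)\ge1/e$, and $\PP(|X-\E X|>us)\le e^{1-u}$~\cite[Section 5]{Lovasz2007}.
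\item[(F3)] A log-concave density $p$ on $\mathbb{R}^D$ with mean $\bar\theta$ has $p(\bar\theta)\ge e^{-D}\sup p$~\cite{Fradelizi1997}.
\item[(F4)] Under such a density, $\var(\psi(\theta))\le C\operatorname{tr}(\cov\theta)\,\E\|\nabla\psi(\theta)\|^2$ for smooth $\psi$~\cite{Bobkov1999,KLS1995}.
\item[(F5)] Under such a density, $\var(\log p(\theta))\le D$~\cite{Fradelizi2016}.
\end{enumerate}

\section{Proof of the upper bound}
\label{app:upper}

Replacing $\Gamma$ by a fixed power of $\lceil\Gamma\rceil$, we may assume it is an integer larger than any absolute constant needed below.
We have $D\le\Gamma$ and $n/Z\le e^\Gamma$.
Call a quantity \textit{negligible} if it is at most $\exp(-c\Gamma^{3/2})$.
A negligible quantity stays negligible when multiplied by $e^{C\Gamma}$, which covers all our union bounds.
Since $\Err(n)^2\ge1/n\ge e^{-\Gamma}$ and estimates lie in $[0,1]$, events of negligible probability can be ignored in bounding $\Sc_f$.

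\subsection{Batches}

Let $k=\Gamma^4$, $J=\lceil\log_2n\rceil$, $\lambda_j=2^{-j}$ and $m_j=k2^j$.
A level $j$ batch consists of $m_j$ simulations at one parameter.
Let $T$ be its $k$th smallest discrepancy.
Then $\PP(T\le t\mid\theta)=G_j(L_t(\theta))$, where
\begin{equation}
G_j(u)=\PP(\mathrm{Binomial}(m_j,u)\ge k)
\end{equation}
is nondecreasing in $u$ and $j$.
Markov's inequality and the Chernoff bounds give
\begin{align}
G_j(u)&\le\min\{1,u/\lambda_j\},\label{e:markov}\\
G_j(u)&\le e^{-k\gamma^2/3}&&\text{if }u\le\lambda_je^{-\gamma},\ 0<\gamma\le1,\label{e:chlow}\\
1-G_j(u)&\le e^{-k\gamma^2/2}&&\text{if }u\ge\lambda_je^{\gamma},\ \gamma>0.\label{e:chhigh}
\end{align}
The last bound implies, for all $u\in[0,1]$,
\begin{equation}
u(1-G_j(u))\le C\lambda_j,\qquad u^2(1-G_j(u))\le C\lambda_j^2 .
\label{e:tail}
\end{equation}
The function $s\mapsto G_j(e^s)$ is the distribution function of the logarithm of a $\mathrm{Beta}(k,m_j-k+1)$ variable.
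That logarithm has density proportional to $e^{ks}(1-e^s)^{m_j-k}$, which is log-concave.
By (F1), $\log G_j(e^s)$ is concave and nondecreasing, so $G_j(L_t(\theta))$ is log-concave in $\theta$.

Fix a level $j$.
A \textit{state} is a parameter together with a batch.
For $t\ge\epsilon$, let $\mu_t$ be the law of a state generated from the prior and conditioned on $T\le t$.
Its $\theta$-marginal is log-concave.
Put $Z_j=\int G_j(L)\dd\Pi$ (in this section the subscript always denotes a level).
Call level $j\ge1$ \textit{cheap} if $Z_{j-1}\ge e^{-12\Gamma}$.

\subsection{Moves}

Let $h=\Gamma^{-4}$.
A \textit{move} at tolerance $t$ with matrix $\Sigma$ has two steps.
\begin{enumerate}
\item Draw $y\sim\mathcal N(\theta,h\Sigma)$.
\item Draw $\theta'$ from the law proportional to $\mathcal N(y;\theta',h\Sigma)\,\Pi(\mathrm d\theta')$ and simulate a batch at $\theta'$. Repeat, with the same $y$, until $T\le t$. The last parameter and batch form the new state.
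\end{enumerate}
Call $\Sigma$ \textit{suitable} for $t$ if $10^{-3}\Sigma\preceq\cov_{\mu_t}(\theta)\preceq10\Sigma$.

\begin{lemma}
\label{l:move}
If $\Sigma$ is suitable, the move is reversible for $\mu_t$ and positive semidefinite, with spectral gap at least $c\Gamma^{-5}$.
If the level is also cheap, the number $K$ of batches in a move started from $\mu_t$ satisfies $\E[\min\{K,M\}]\le7$, where $M=\exp(\Gamma^{3/2})$.
\end{lemma}

\begin{proof}
After a linear change of coordinates, $\Sigma$ is the identity.
The move is a two-block Gibbs sampler for the state and $y$.
It is therefore reversible and positive semidefinite, and its norm on centered functions is the squared maximal correlation between the blocks.
For bounded $\varphi$, let $\psi(\theta)=\E[\varphi(\theta+\sqrt h\xi)]$ with $\xi$ standard Gaussian.
Then $\sqrt h\,\nabla\psi=\E[\xi\varphi(\theta+\sqrt h\xi)]$, so Bessel's inequality gives $h\|\nabla\psi\|^2\le\var(\varphi(y)\mid\theta)$.
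By (F4),
\begin{equation}
\var(\psi(\theta))\le\frac{C\Gamma}{h}\big(\var(\varphi(y))-\var(\psi(\theta))\big).
\end{equation}
The squared maximal correlation is thus at most $C\Gamma/(C\Gamma+h)$, which proves the gap.

Now suppose the level is cheap.
Write $g=G_j(L_t)$ and $Z_g=\int g\dd\Pi\ge e^{-12\Gamma}$.
Set $\gamma=1/(100\Gamma)$ and $\zeta=e^{-k\gamma^2/3}=e^{-c\Gamma^2}$.
The set $A=\{L_t\ge\lambda_je^{-\gamma}\}$ is convex, and $g\le\zeta$ outside it.
We bound first the prior mass of $A$, then that of a neighborhood of $A$, and then $K$.

The function $V(s)=\Pi(L_t\ge\lambda_je^{-s})$ is log-concave by (F1).
Eq.~\ref{e:chlow} at level $j-1$ gives $Z_{j-1}\le\zeta+V(-1/2)$, so $V(-1/2)\ge e^{-13\Gamma}$.
Since $V\le1$, the slope of $\log V$ on $[-\gamma,\gamma]$ is at most $13\Gamma/(1/2-\gamma)\le27\Gamma$.
Hence $V(\gamma)\le2V(-\gamma)$.
Eq.~\ref{e:chhigh} gives $Z_g\ge(1-\zeta)V(-\gamma)$, and so
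\begin{equation}
\Pi(A)=V(\gamma)\le3Z_g .
\end{equation}

Let $p$ and $\bar\theta$ be the density and mean of $\theta$ under $\mu_t$, and let $\ball$ be the unit ball.
We have $\mu_t(A^c)\le\zeta/Z_g\le1/10$.
By (F2), each half-space $\{v\cdot(\theta-\bar\theta)>1/200\}$ with $\|v\|=1$ has probability at least $1/e-\sqrt{1000}/200>1/10$.
A separating hyperplane argument then shows $A\supseteq\bar\theta+\ball/200$.
Thus $A'=(A+\bar\theta)/2$ satisfies $A'+\ball/400\subseteq A$.
By log-concavity and (F3),
\begin{equation}
\Pi(A')\ge Z_g\,\mu_t(A')\ge Z_g2^{-D}\int_A\sqrt{p(\bar\theta)p(\theta)}\dd\theta
\ge Z_g2^{-D}e^{-D/2}\mu_t(A)\ge e^{-14\Gamma}.
\end{equation}
Let $s=10^{-4}/\Gamma$ and choose $\alpha\le400s$ with $(1-\alpha)s=\alpha/400$.
Then
\[
\alpha A'+(1-\alpha)(A+s\ball)=\alpha(A'+\ball/400)+(1-\alpha)A\subseteq A .
\]
By (F1), $\Pi(A)\ge e^{-14\Gamma\alpha}\Pi(A+s\ball)$, so
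\begin{equation}
\Pi(A+s\ball)\le2\Pi(A)\le6Z_g .
\end{equation}

Let $\E_\Pi$ refer to $\theta\sim\Pi$ and $y=\theta+\sqrt h\xi$.
Given $y$, the count $K$ is geometric with success probability $q(y)=\E_\Pi[g(\theta)\mid y]$.
In a move started from $\mu_t$, the law of $y$ has density $q/Z_g$ relative to its law under $\E_\Pi$.
Also $\zeta'=\PP(\sqrt h\|\xi\|>s/2)\le e^{-c\Gamma^2}$, because $D\le\Gamma$.
Splitting according to whether $y\in A+(s/2)\ball$,
\begin{equation}
\E[\min\{K,M\}]\le\frac{\E_\Pi[\min\{1,Mq(y)\}]}{Z_g}
\le\frac{\Pi(A+s\ball)+\zeta'+M(\zeta+\zeta')}{Z_g}\le7. \qedhere
\end{equation}
\end{proof}

The gap does not require the level to be cheap.
At other levels, moves may be slow but remain correct.
This will let us find the cheap levels by imposing a time limit.

\subsection{Draws}

A \textit{schedule} is a list $\infty=t_0>t_1>\dots>t_I\ge\epsilon$ with $I\le50\Gamma$, together with matrices $\Sigma_1,\dots,\Sigma_I$.
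Write $p_i=\mu_{t_{i-1}}(T\le t_i)$.
The schedule is \textit{valid} if every $p_i\ge1/4$ and every $\Sigma_i$ is suitable for $t_i$.
It is \textit{complete} if $t_I=\epsilon$, and then $Z_j=\prod_ip_i$.
A move at stage $i\ge1$ uses $t_i$ and $\Sigma_i$.
A move at stage $0$ generates a fresh state from the prior.

Let $r=\Gamma^7$.
A \textit{draw} at stage $0$ is a state from the prior.
A draw at stage $i\ge1$ starts from a draw at stage $i-1$, makes moves at stage $i-1$ until $T\le t_i$, and then makes $r$ moves at stage $i$.
It fails if the search for $T\le t_i$ takes more than $r$ moves.
Different draws use independent randomness.

\begin{lemma}
\label{l:draw}
For a valid schedule, a draw at stage $i$ is within negligible total variation distance of $\mu_{t_i}$.
At a cheap level, its total number $K$ of batches satisfies $\E[\min\{K,e^{3\Gamma}\}]\le\Gamma^{16}$.
\end{lemma}

\begin{proof}
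Suppose first that the search starts exactly from $\mu_{t_{i-1}}$, and let $\kappa=c\Gamma^{-5}$ be the lower bound on the gaps.
A function $\varphi$ vanishing on $\{T\le t_i\}$ has $\var(\varphi)\ge\E[\varphi^2]/4$ by the Cauchy--Schwarz inequality.
The move operator restricted to $\{T>t_i\}$ therefore has norm at most $1-\kappa/4$.
The search fails with probability at most $(1-\kappa/4)^r\le e^{-c\Gamma^2}$.
Summing over the possible entrance times, the law of the entrance state is at most $(r+1)\mu_{t_i}$.
After $r$ further moves, the distance from $\mu_{t_i}$ is at most the failure probability plus $(r+1)(1-\kappa)^r$.

We can thus couple the state at the end of each stage with an exact sample, with negligible total probability of disagreement.
In the coupled process there are at most $100\Gamma r$ moves, each starting from a law bounded by $r+1$ times its stationary law.
At a cheap level, Lemma~\ref{l:move} bounds the expected cost of each move, truncated at $M$, by $7(r+1)$.
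By Markov's inequality, the probability that any move reaches $M$ is negligible.
Hence $\E[\min\{K,e^{3\Gamma}\}]\le2+700\Gamma r(r+1)\le\Gamma^{16}$.
\end{proof}

\subsection{Pilot runs}

A \textit{pilot} builds a schedule one stage at a time.
While $t_i>\epsilon$, it takes $\Gamma^{12}$ draws at stage $i$.
It sets $t_{i+1}$ to the larger of $\epsilon$ and the sample median of $T$, and $\Sigma_{i+1}$ to the sample covariance of $\theta$.
It \textit{succeeds} if it completes a schedule within $50\Gamma$ stages and $\Gamma^{30}$ batches.
It is abandoned if it would exceed either limit, or if any step fails or is undefined.
At each level $0\le j\le J$ we run $\Gamma^2$ pilots and keep the first success, if there is one.

Let $j_0$ be the smallest $j\in\{1,\dots,J\}$ for which the schedule kept at level $j-1$ exists and has at most $8\Gamma$ stages.
If there is none, let $j_0=J+1$.

\begin{lemma}
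\label{l:pilot}
Except with negligible probability, every level $j_0\le j\le J$ is cheap and has a complete valid schedule, and
\begin{equation}
\Pi(L>22\lambda_{j_0})\le2e^{-2\Gamma}.
\label{e:top}
\end{equation}
\end{lemma}

\begin{proof}
Consider a pilot without the limit on batches, whose schedule is valid up to stage $i$.
By Lemma~\ref{l:draw}, we may treat its next draws as exact.
The law of $T$ has no atoms above $\epsilon$, since $T$ equals one of the discrepancies.
By Hoeffding's inequality, except with negligible probability, $p_{i+1}\ge1/4$, and $p_{i+1}\le3/4$ unless $t_{i+1}=\epsilon$.

Use coordinates in which $\theta$ has mean zero and identity covariance under $\mu_{t_i}$.
By (F2), truncating each coordinate at $\pm\Gamma^2$ changes the sample with negligible probability, and changes the first and second moments negligibly.
Hoeffding's inequality then shows that all empirical first and second moments are within $1/(10\Gamma)$ of their true values, except with negligible probability.
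As $D\le\Gamma$, the eigenvalues of $\Sigma_{i+1}$ lie in $[1/2,2]$.
Since $\mu_{t_{i+1}}\le4\mu_{t_i}$, the projection of $\theta$ on any unit vector has, under $\mu_{t_{i+1}}$, variance at most $4$ and, by (F2), density at most $4$.
The density bound implies variance at least $1/192$.
Hence $\Sigma_{i+1}$ is suitable for $t_{i+1}$.

A successful pilot agrees with its unlimited version.
Except with negligible probability, every schedule that is kept is therefore valid, and its length $I$ satisfies
\begin{equation}
4^{-I}\le Z_j\le(3/4)^{I-1}.
\label{e:length}
\end{equation}
At a cheap level $Z_j\ge e^{-12\Gamma}$, so the unlimited pilot completes within $50\Gamma$ stages except with negligible probability.
By Lemma~\ref{l:draw} and Markov's inequality, a pilot then succeeds with probability at least $1/2$.
We may thus assume that every cheap level has a schedule.

If $j_0\le J$, Eq.~\ref{e:length} gives $Z_{j_0-1}\ge4^{-8\Gamma}\ge e^{-12\Gamma}$, so all levels from $j_0$ to $J$ are cheap.
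Eq.~\ref{e:top} is trivial for $j_0<3$.
For $j_0\ge3$ we must have $Z_{j_0-3}<e^{-2\Gamma}$.
Otherwise level $j_0-2$ would be cheap and, by Eq.~\ref{e:length}, its schedule would have at most $8\Gamma$ stages, contradicting the choice of $j_0$.
Since $22\lambda_{j_0}\ge e\lambda_{j_0-3}$, Eq.~\ref{e:chhigh} gives $\Pi(L>22\lambda_{j_0})\le2Z_{j_0-3}$.
\end{proof}

\subsection{The weighted sample and its cost}

For $j_0\le j\le J$ we generate $n_j=2^{J-j}\ge n\lambda_j$ independent particles, as follows.
\begin{enumerate}
\item For $1\le i\le I$, let $\hat p_i$ be the fraction of $\Gamma^2$ draws at stage $i-1$ that have $T\le t_i$. Set $W=\prod_i\hat p_i$.
\item Take one draw at stage $I$, with parameter $\theta$. Set $Y=1$ if $j=j_0$ or the first half of its batch has fewer than $k$ acceptances, and $Y=0$ otherwise.
\item Let $\hat L$ be the acceptance rate in a fresh batch at $\theta$. Give $\theta$ the weight $WY\hat L/n_j$.
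\end{enumerate}
A particle is abandoned, with weight zero, if a draw fails or if it would need more than $n_j\Gamma^{20}$ batches.
The algorithm returns an arbitrary parameter if a required schedule is missing, if a level would need more than $n_j\Gamma^{22}$ batches, or if the total weight is zero.

The pilots use at most $\Gamma^{32}\sum_jm_j\le4n\Gamma^{36}$ simulations.
Since $n_jm_j\le2n\Gamma^4$ and $J\le2\Gamma$, the particles use at most $4n\Gamma^{27}$.
The total is at most $n\Gamma^{37}$.

From now on, condition on pilots for which Lemma~\ref{l:pilot} holds.
A particle needs at most $50\Gamma^3+1$ draws and one more batch.
By Lemma~\ref{l:draw}, its number of batches truncated at $e^{3\Gamma}$ has mean at most $\Gamma^{20}$.
It therefore exceeds its limit with probability at most $1/n_j$.
After division by $n_j\Gamma^{20}$, the costs of the particles at level $j$ are independent, lie in $[0,1]$, and have total mean at most one.
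By the Chernoff bound, their sum exceeds $\Gamma^2$ with probability at most $e^{e-1-\Gamma^2}$.
The limits on the levels can thus be ignored.

\subsection{The error}

If $j_0=J+1$, Eq.~\ref{e:top} gives $\PP_*(L>11/n)\le2e^{-2\Gamma}/Z\le1/2$.
Then $\Err(n)\ge c$ and any output satisfies the theorem.
Assume $j_0\le J$.

Couple the draws of each particle, run without its limit, with exact independent samples.
Do this independently across particles.
By Lemma~\ref{l:draw}, all couplings agree except with negligible probability.
With exact samples, $W$ is independent of $(\theta,Y,\hat L)$, and
\begin{equation}
\E[W]=Z_j,\qquad\E[W^2]\le Z_j^2(1+3\Gamma^{-2})^{50\Gamma}\le2Z_j^2 .
\end{equation}
Let $d_j=G_j(L)-G_{j-1}(L)$ for $j>j_0$, and $d_{j_0}=G_{j_0}(L)$.
Half of a level $j$ batch is a level $j-1$ batch, so $d_j(\theta)$ is the probability that a batch at $\theta$ passes and has $Y=1$.
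Therefore $X_j=WY\hat Lf(\theta)$ satisfies
\begin{equation}
\E[X_j]=\int fL\,d_j\dd\Pi,\qquad
\E[X_j^2]\le2Z_j\int(L^2+\lambda_jL)\,d_j\dd\Pi .
\end{equation}
For $j>j_0$, use $d_j\le G_j(L)(1-G_{j-1}(L))$ and Eq.~\ref{e:tail}.
For $j=j_0$, use Eq.~\ref{e:top}.
This gives
\begin{equation}
\sqrt{\E[X_j^2]}\le C\lambda_jZ_j+Ce^{-\Gamma}\mathbbm{1}(j=j_0).
\end{equation}
Replacing $X_j$ by zero when the particle exceeds its limit does not increase the second moment.
By the Cauchy--Schwarz inequality, it changes the mean by at most $(\E[X_j^2]/n_j)^{1/2}$.
The average at level $j$ thus estimates $\E[X_j]$ with root mean squared error at most $2(\E[X_j^2]/n_j)^{1/2}$.

Let $Q_f$ be the sum of these averages, which is the weighted sum of $f$ before normalization.
The $d_j$ sum to $G_J(L)$, and $\lambda_jZ_j\le\int\min\{\lambda_j,L\}\dd\Pi$ by Eq.~\ref{e:markov}.
Hence
\begin{equation}
\sqrt{\E[(Q_f-Z\bar f)^2]}\le
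C\int\sum_{j=0}^J\frac{\min\{\lambda_j,L\}}{\sqrt{n\lambda_j}}\dd\Pi
+\int L\,(1-G_J(L))\dd\Pi+Ce^{-\Gamma}.
\end{equation}
The sum is at most $CL$, because $n\lambda_J\ge1/2$.
Splitting it at $\lambda_j=L$ shows that it is also at most $C\sqrt{L/n}$.
By Eq.~\ref{e:tail}, the second integrand is at most $C\min\{L,1/n\}\le C\min\{L,\sqrt{L/n}\}$.
Finally $e^{-\Gamma}\le Z/n\le Z\Err(n)$.
By Eq.~\ref{e:capped}, the right side is at most $CZ\Err(n)$.

The same bound holds for the constant function $1$.
The estimate $\hat f=Q_f/Q_1$ lies in $[0,1]$, so
\begin{equation}
Z|\hat f-\bar f|\le|Q_f-Z\bar f|+|Q_1-Z| .
\end{equation}
This also holds for the arbitrary output when $Q_1=0$.
Theorem~\ref{t:upper} follows. \qed

\section{Proof of the lower bound}
\label{app:lower}

\subsection{A perturbation that preserves log-concavity}

\begin{lemma}
\label{l:perturb}
Let $a^2=\min\{\lambda_*,1/N'\}$ and let $\phi:\Theta\to(-\infty,0]$ be affine.
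There is a neighbor with likelihood $L'=Lw_\phi$, where
\begin{equation}
w_\phi=\exp\left(-a\,(e^{\phi}L^{-1/2}-1)_+\right).
\end{equation}
If $\bar f'$ is its posterior expectation of $f$, then $\Sc_f^*(N)\ge(\bar f'-\bar f)^2/8$.
\end{lemma}

\begin{proof}
Define $\psi_\theta(u)=u\exp(-a(e^{\phi(\theta)}u^{-1/2}-1)_+)$, with $\psi_\theta(0)=0$.
This is an increasing, absolutely continuous map of $[0,1]$ onto itself.
Attach to $x\sim P_\theta$ the quantile $U$ of its discrepancy, randomized at atoms.
Then $U$ is uniform, and for each $t$ the events $\{\Delta\le t\}$ and $\{U\le L_t(\theta)\}$ agree almost surely.
Reweight the law of $(x,U)$ by the derivative $\psi_\theta'(U)$, and let $P_\theta'$ be the resulting law of $x$.
Its acceptance probabilities are $L_t'=\psi_\theta(L_t)$, so
\begin{equation}
\log L_t'=\log L_t-a\left(\exp\left(\phi-\tfrac12\log L_t\right)-1\right)_+ .
\end{equation}
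This is concave in $\theta$.
Reweighting creates no atoms, so the new model is log-concave.
Clearly $L'\le L$.
Where $L\ge\lambda_*$ we have $w_\phi\ge e^{-1}$, so $Z'\ge Z/(2e)\ge Z/6$.
The new model is a neighbor.

Write $b=ae^{\phi}u^{-1/2}$.
If $b<a$, then $\psi_\theta'(u)=1$.
If $b>a$, then $\psi_\theta'(u)=e^{a-b}(1+b/2)$, which lies between $e^{-b}$ and $\min\{e,1+b/2\}$.
In both cases $|\psi_\theta'(u)-1|\le\min\{2,a/\sqrt u\}$.
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives, for every $\theta$,
\begin{equation}
KL(P_\theta'\,|\,P_\theta)\le\int_0^1\min\{4,a^2/u\}\dd u
=a^2\left(1+\log\frac4{a^2}\right)\le\frac{1+\log(4N')}{N'}\le\frac1{2N}.
\end{equation}
By the chain rule, the divergence between the two laws of the entire record of an adaptive algorithm is at most $1/2$.
By Pinsker's inequality their total variation distance is at most $1/2$.
Following Le Cam's two-point method, integrate $(\hat f-\bar f)^2+(\hat f-\bar f')^2\ge(\bar f'-\bar f)^2/2$ against the minimum of the two laws.
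One of the two scores is then at least $(\bar f'-\bar f)^2/8$.
\end{proof}

\subsection{Part (a)}

Take $\phi=0$.
The posterior is then tilted by $w(L)=e^{-a/\sqrt L}\le1$.
Let $U_1,U_2$ be independent copies of $L$ under the posterior.
Since $f_*$ and $w$ are both nondecreasing in $L$,
\begin{equation}
\bar f_*'-\bar f_*=\frac{\cov_*(f_*,w)}{\E_*[w]}\ge\cov_*(f_*,w)
=\E\big[(w(U_2)-w(U_1))\,\mathbbm{1}(U_1\le\lambda_*<U_2)\big].
\end{equation}
On the event in the indicator, $w(U_2)\ge e^{-1}$ and
\[
\frac{w(U_1)}{w(U_2)}\le\exp\left(-\frac a{\sqrt{U_1}}\left(1-\sqrt{\lambda_*/U_2}\right)\right).
\]
For $u\ge0$ and $0\le v\le1$ we have $1-e^{-uv}\ge(1-e^{-1})\,v\min\{1,u\}$.
Therefore
\begin{equation}
\bar f_*'-\bar f_*\ge e^{-1}(1-e^{-1})\,\rho\;
\E_*\big[\min\{1,a/\sqrt L\}\,\mathbbm{1}(L\le\lambda_*)\big].
\end{equation}
The last expectation is at least $\Err(N')/2$.
If $a^2=\lambda_*$, it equals $\PP_*(L\le\lambda_*)\ge1/2$.
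If $a^2=1/N'$, its two factors are nonincreasing in $L$ and hence positively correlated.
Lemma~\ref{l:perturb} gives the bound, because $e^{-1}(1-e^{-1})/(2\sqrt8)>1/25$.

For the claim about $\rho$, let $S=-\log L$ under the posterior and let $\eta$ be an independent standard exponential variable.
The density of $S+\eta$ is $e^{-s}\Pi(L\ge e^{-s})/Z$, which is log-concave by (F1).
By (F2) it is at most $1/\sigma$.
With $s_*=-\log\lambda_*$, this gives
\[
(1-e^{-1})\,\PP_*(s_*-1\le S\le s_*)\le\PP(|S+\eta-s_*|\le1)\le2/\sigma .
\]
For $\sigma\ge9$, it follows that $\PP_*(S<s_*-1)\ge0.14$, and so $\rho\ge0.14\,(1-e^{-1/2})>1/20$.

\subsection{Part (b)}

Take $\phi_0=-1$, and let $v$ be the posterior expectation of $f$ in the corresponding neighbor.
Take $\phi_1=f-v-1\in[-2,0]$, with posterior expectation $v_1$.
Since $\E_*[(f-v)w_{\phi_0}]=0$,
\begin{equation}
v-v_1=\frac{\E_*[(f-v)(w_{\phi_0}-w_{\phi_1})]}{\E_*[w_{\phi_1}]} .
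\end{equation}
The denominator is at most one.
The integrand in the numerator is nonnegative, because $w_\phi$ is nonincreasing in $\phi$.
Where $a^2\le L\le e^{-4}$ and $-2<\phi<0$, the positive part in $w_\phi$ is inactive, and
\[
|\partial w_\phi/\partial\phi|=ae^\phi L^{-1/2}w_\phi\ge e^{-3}a/\sqrt L .
\]
Thus
\begin{equation}
v-v_1\ge e^{-3}\,\E_*\big[(f-v)^2aL^{-1/2}\,\mathbbm{1}(a^2\le L\le e^{-4})\big].
\end{equation}
One of $v$ and $v_1$ differs from $\bar f$ by at least half of this.
Lemma~\ref{l:perturb} completes the proof, because $e^{-3}/(2\sqrt8)>1/120$. \qed

\section{Proofs of the corollaries}

\subsection{The threshold}

By Chebyshev's inequality, $L\ge\exp(-H-\sigma/\sqrt\delta)$ with posterior probability at least $1-\delta$.
For the stated $n$ this gives $\Err(n)\le2\delta$, and Theorem~\ref{t:upper} applies.
A median is within one standard deviation of the mean, so $\lambda_*\le e^{-H+\sigma}$.
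If $N'\le e^{H-\sigma}$, then $\Err(N')\ge\PP_*(L\le\lambda_*)\ge1/2$, and Theorem~\ref{t:lower}(a) applies.
For a uniform prior, $\log L$ differs from the log posterior density by a constant, so (F5) gives $\sigma^2\le D$.
This proves Corollary~\ref{c:threshold}. \qed

\subsection{The exponent}

Under the posterior, $-\log L$ is a sum of $D$ independent copies of a bounded, nonconstant variable.
That variable has mean $R_1>0$ and cumulant generating function $\Lambda(\alpha)=\log(z_{1-\alpha}/z_1)$.
Let $\Lambda^*$ be the Legendre transform of $\Lambda$.
By Cram\'er's theorem and Varadhan's lemma~\cite[Theorems 2.2.3 and 4.3.1]{Dembo1998},
\begin{equation}
\lim_{D\to\infty}-\frac1D\log\Err(N)
=\inf_s\left\{\Lambda^*(s)+\tfrac12(R-s)_+\right\}
=\max_{0\le\alpha\le1/2}\{\alpha R-\Lambda(\alpha)\}=F(R).
\label{e:ldp}
\end{equation}
The middle equality follows from $\frac12(R-s)_+=\max_{0\le\alpha\le1/2}\alpha(R-s)$ and the minimax theorem.

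Apply Theorem~\ref{t:upper} with $\Gamma=D+\log(6N/Z)=O(D)$ and $n=N/\Gamma^C$.
On the model and all its neighbors, the root mean squared error is at most $C\Err(n)\le D^{C}\Err(N)$ for large $D$.
Since $\sigma\to\infty$, Theorem~\ref{t:lower}(a) gives $\sqrt{\Sc^*_{f_*}(N)}\ge c\,\Err(N)/\sqrt{\log(2N)}$ for large $D$.
This proves the result for $f_*$, and the upper bound on the error for the first coordinate.

For the lower bound on that error, first let $R>R_1$, so that $a^2=e^{-D(R+o(1))}$.
Write $L=\ell(\theta_1)L_-$, where $L_-$ is independent of $\theta_1$.
The bound in Theorem~\ref{t:lower}(b) is at least
\begin{equation}
\frac{\var_*(f)}{120}\,
\E_*\!\left[\frac a{\sqrt{L_-}}\,\mathbbm{1}\!\left(\frac{a^2}{\inf\ell}\le L_-\le e^{-4}\right)\right],
\end{equation}
and $\var_*(f)>0$ does not depend on $D$.
By the lower bound in Cram\'er's theorem, this decays with exponent at most $\inf_{0<s<R}\{\Lambda^*(s)+(R-s)/2\}$.
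The function $\Lambda^*$ is nonincreasing up to $R_1$ and nondecreasing afterward, so this infimum equals the one in Eq.~\ref{e:ldp}.
For $R\le R_1$, use the monotonicity of $\Sc_f^*$ in $N$ and the fact that $F(R')\to0$ as $R'\downarrow R_1$.
This proves Corollary~\ref{c:exponent}. \qed

\end{document}
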